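# The Square-Root Regime of Self-Directed Apple Tasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-directed apple tasting, a learner labels $n$ points in an order of its choice and sees a true label only after predicting $1$. Devale, Phillips and Ramaswami (2026) proved a tetrachotomy for the minimax number of mistakes. One of its cases is $\tilde\Theta(\sqrt n)$, with unspecified dependence on the concept class. We determine the leading term of this case within a factor smaller than $2$, for every class. Up to lower-order terms, it lies between $\sqrt{Dn/2}$ and $\sqrt{(2D-1)n}$, where $D$ is a combinatorial parameter that can be arbitrarily smaller than the VC dimension. The lower constant is optimal for every $D$. The upper constant is optimal for $D=1$ and asymptotically optimal as $D\to\infty$. We also determine the deterministic rate of every class in this case. It is governed by $\varepsilon$-nets, and $\sqrt n$, $\sqrt{n\log\log n}$ and $\sqrt{n\log n}$ all occur.

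## 1 Introduction

Picture a crate in which nearly every apple is bad. Biting a bad apple is a mistake, and so is discarding a good one. You may handle the apples in any order, and each good apple that you find tells you something about where the others are. How long should you keep biting? An analyst who searches an archive for a few relevant documents, and learns about a document only by reading it, faces the same decision.

Devale, Phillips and Ramaswami (2026), henceforth DPR, model this as a game on $n$ points labeled according to a concept class $\mathcal H$. Their main theorem sorts all classes into four cases, with rates $\Theta(1)$, $O(\log n)\cap\omega(1)$, $\tilde\Theta(\sqrt n)$ and $\Theta(n)$. The third case contains intervals, rectangles and halfspaces in dimension at least two. For it they prove the bounds $\Omega(\sqrt n)$ and $O(\sqrt{\mathrm{VC}(\mathcal H)\,n\log n})$, and they close with two questions. Does some combinatorial dimension capture the true dependence on the class? Is the factor $\sqrt{\log n}$ caused by the adaptive adversary or by the deterministic learner?

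We sharpen the tetrachotomy and answer both questions. Our main results are the following.

- The *constellation dimension* $D$ counts how many large $\emptyset$-centered stars the class can control independently. The third case is exactly $1\le D<\infty$. There the minimax number of mistakes lies between $(1-o(1))\sqrt{Dn/2}$ and $(1+o(1))\sqrt{(2D-1)n}$, against oblivious and adaptive adversaries alike (Theorem 4.1).
- For every $D$, some class attains the lower constant. Another class attains the upper constant, exactly when $D=1$ and up to a factor tending to $1$ as $D\to\infty$ (Theorem 4.2). Hence no function of $D$ determines the leading term within a universal factor below $2$.
- The deterministic rate of each of these classes is $\Theta_{\mathcal H}\big(\inf_\varepsilon(\nu(\varepsilon)+\varepsilon n)\big)$, where $\nu(\varepsilon)$ is its worst-case $\varepsilon$-net size (Theorem 5.1). The factor $\sqrt{\log n}$ is a real cost of determinism, already for halfspaces in $\mathbb R^4$.

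## 2 Literature Review

**Apple Tasting:** The feedback model is due to Helmbold, Littlestone and Long (2000), as is the device of occasionally tasting a point at random. For $N$ experts and a fixed label sequence, they obtain $O\big(\sqrt{n\log N/\log(n/\log N)}\big)$ mistakes in the range relevant here. With Sauer's lemma, this already gives the order $\sqrt{\mathrm{VC}(\mathcal H)\,n}$ for randomized learners. We therefore do not count the removal of the logarithm, by itself, as new.

When the adversary chooses the order, Raman et al. (2024) characterize the coefficient of $\sqrt n$ by the *effective width*. Theorem 4.1 is a self-directed analogue of their result. It needs a different parameter, since the effective width is infinite for intervals. In the same setting, Chase and Mehalel (2025) separate deterministic from randomized learners by a factor $\sqrt{\log n}$.

**Self-Directed Learning:** The full-information model was studied by Goldman and Sloan (1994) and characterized by Devulapalli and Hanneke (2024). DPR is the closest work to ours. For oblivious adversaries they prove the bound $2\sqrt{\mathrm{VC}(\mathcal H)\,n}+1$, and they show that its order is right for products of singleton classes. Our leading term is smaller for every class. We use their Prune-and-Eat algorithm as a subroutine, and our general lower bound retunes their block-singleton argument.

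**Stars and Constellations:** The star number and its centered version come from Hanneke and Yang (2015) and Hanneke (2024). Constellations are finite, single-formula versions of Shelah's ICT patterns, which define dp-rank in model theory; see Johnson (2013). Our contribution is their connection to mistake bounds.

**Other tools:** Lemma 4.5 builds on the counting argument of Erdős (1964) for complete multipartite hypergraphs. Densities of tuples serve as a measure of progress in Hanneke (2012) and Goel et al. (2023), who count shattered tuples. We also use the halving argument (Littlestone, 1988). The random classes of Section 6 are in the spirit of Komlós, Pach and Woeginger (1992), and we glue them across scales as Chase and Mehalel do.

## 3 Formal Setup and Definitions

We identify a concept $h:\mathcal X\to\{0,1\}$ with the set $h^{-1}(1)$. Its *trace* on a set $Z$ is $h\cap Z$. The class $\mathcal H$ is nonempty.

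### 3.1 The protocol

The adversary presents a finite multiset $S$ of instances, called the *pool*. Each copy of an instance is a *position*, and a position is *open* until the learner has predicted on it. The following round repeats while an open position exists.

1. The learner selects an open position.
2. The adversary fixes its label without seeing the current prediction.
3. The learner predicts. If it predicts $1$, we say that it *eats* the position, and it sees the label. Otherwise it sees nothing.

The final labeling must agree with some $h^*\in\mathcal H$. Let $M_{\mathrm{optimal}}(\mathcal H,n)$ be the minimax expected number of mistakes on the worst pool of size at most $n$. Let $M_{\mathrm{det}}(\mathcal H,n)$ be the same quantity for deterministic learners.

The adversary of DPR sees the earlier positions and labels. Our upper bounds hold even if it also sees the earlier predictions. Our lower bounds use an *oblivious* adversary, which draws $h^*$ in advance. All our results therefore hold under each of these conventions. A learner is defined on all feedback histories, including unrealizable ones.

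### 3.2 Definitions

We write $\mathrm{VC}(\mathcal H)$ for the VC dimension. The *$\emptyset$-centered star number* $\mathfrak s_\emptyset(\mathcal H)$ is the supremum of the sizes of finite sets on which the empty set and all singletons are traces. The *self-directed dimension* $\mathrm{SDdim}(\mathcal H)$ is the optimal deterministic mistake bound, over all finite pools, when every label is revealed.

**Definition 3.1 (Constellation dimension).** A *$(k,m)$-constellation* consists of pairwise disjoint sets $A_1,\dots,A_k\subseteq\mathcal X$ of size $m$ with the following property. For every $(a_1,\dots,a_k)\in A_1\times\dots\times A_k$, some $h\in\mathcal H$ satisfies
$$h\cap(A_1\cup\dots\cup A_k)=\{a_1,\dots,a_k\}.$$
The *constellation dimension* $\mathrm{CD}(\mathcal H)$ is the supremum of those $k\ge1$ for which $(k,m)$-constellations exist for all $m$. It is $0$ if there is no such $k$.

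Deleting some of the $A_i$, or shrinking them all to a common size, leaves a constellation.

**Definition 3.2.** Set $\kappa_0=0$, and let $\kappa_j$ be the positive solution of
$$\kappa_j-\kappa_{j-1}=1/\kappa_j.$$

The sequence is increasing, with $\kappa_1=1$ and $\kappa_2=(1+\sqrt5)/2$. Since $\kappa_j^2=\kappa_{j-1}^2+2-\kappa_j^{-2}$, we have $\kappa_j\le\sqrt{2j-1}$ for $j\ge1$.

Constants in $O_{\mathcal H}$, $\Omega_{\mathcal H}$ and $\Theta_{\mathcal H}$ may depend on the class.

## 4 A sharper tetrachotomy in the realizable setting

The second item of the following theorem is our main result. The other three items are those of DPR.

**Theorem 4.1.** *Let $\mathcal H$ be a concept class and let $D=\mathrm{CD}(\mathcal H)$.*

- *If $D=\infty$, then $M_{\mathrm{optimal}}(\mathcal H,n)\in\Theta(n)$.*
- *If $1\le D<\infty$, then for some $\gamma=\gamma(\mathcal H)>0$,*
$$\sqrt{Dn/2}-2D\ \le\ M_{\mathrm{optimal}}(\mathcal H,n)\ \le\ \kappa_D\sqrt n+O_{\mathcal H}(n^{1/2-\gamma}).$$
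- *If $D=0$ and $\mathrm{SDdim}(\mathcal H)=\infty$, then $M_{\mathrm{optimal}}(\mathcal H,n)\in O_{\mathcal H}(\log n)\cap\omega(1)$.*
- *If $D=0$ and $\mathrm{SDdim}(\mathcal H)<\infty$, then $M_{\mathrm{optimal}}(\mathcal H,n)\in O_{\mathcal H}(1)$.*

Our second result, proved in Section 6, concerns the two constants.

**Theorem 4.2.** *For each integer $D\ge1$ there are classes $\mathcal H_D^-$ and $\mathcal H_D^+$ of constellation dimension $D$ such that*
$$M_{\mathrm{optimal}}(\mathcal H_D^-,n)\le\sqrt{Dn/2}+D,\qquad \liminf_{n\to\infty}\frac{M_{\mathrm{optimal}}(\mathcal H_D^+,n)}{\sqrt n}\ge\sqrt{2D}-O(D^{1/3}).$$
*Moreover, $M_{\mathrm{optimal}}(\mathcal H_1^+,n)=(1+o(1))\sqrt n$.*

We begin by checking that $\mathrm{CD}$ draws the same boundaries as the parameters of DPR.

**Lemma 4.3.**

1. *If $\mathcal H$ has $O_{\mathcal H}(|Z|^d)$ traces on every nonempty finite set $Z$, then $\mathrm{CD}(\mathcal H)\le d$. In particular, $\mathrm{CD}(\mathcal H)\le\mathrm{VC}(\mathcal H)$.*
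2. *$\mathrm{CD}(\mathcal H)=\infty$ if and only if $\mathrm{VC}(\mathcal H)=\infty$.*
3. *$\mathrm{CD}(\mathcal H)=0$ if and only if $\mathfrak s_\emptyset(\mathcal H)<\infty$.*

*Proof.* A $(k,m)$-constellation has at least $m^k$ traces on $km$ points. Letting $m\to\infty$ gives the first claim of (1), and Sauer's lemma gives the second. A shattered set of size $km$ splits into a $(k,m)$-constellation, which together with (1) gives (2).

For (3), an $\emptyset$-centered star of size $m$ is a $(1,m)$-constellation. Conversely, remove a point $a$ from a $(1,m+1)$-constellation. What remains is a star whose center is the concept that isolated $a$. ∎

### 4.1 Upper Bounds

Fix $\mathcal H$ with $1\le D<\infty$ and a pool of size $n\ge2$. Number the positions by $[n]$, and regard the concepts as a family $\mathcal V$ of subsets of $[n]$. Put $L=\max\{1,\ln|\mathcal V|\}$. By Sauer's lemma, $L=O_{\mathcal H}(\log n)$.

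> **Algorithm 1: Commit-and-Eat**
>
> 1. Run Prune$([n],n^{2/3})$. Let $U$ be the set of open positions. Let $\mathcal F$ be the family of traces on $U$ of the concepts that agree with the feedback so far.
> 2. Predict $0$ on the set $R\subseteq U$ of Lemma 4.7.
> 3. Let $z$ be the empty tuple, and run Clear$(B(z))$.
> 4. Put $\eta=n^{-1/6}$. For stages $j=D,D-1,\dots,1$, repeat the following *trial* until a discovery occurs.
>    - With probability $\alpha_j=\eta/(\eta+\kappa_j\sqrt n)$, *quit* by jumping to step 5.
>    - Otherwise draw $x$ uniformly from $[n]$. If $x$ is open, select it. Using a fresh coin, eat it with probability $\eta$ and predict $0$ otherwise.
>    - If $x$ was eaten in this trial and has label $1$, it is a *discovery*. Append $x$ to $z$ and run Clear$(B(z))$.
> 5. Predict $0$ on all open positions.

The two subroutines and the sets $B(z)$ are defined below. Step 1 makes every remaining concept sparse. For sparse concepts, $D$ discoveries confine all remaining positives to a set of $o(n)$ positions, and such a set can be labeled with $o(\sqrt n)$ mistakes.

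Step 2 gives the learner no feedback, but it forces the adversary to commit to nearly all labels. The adversary can still manipulate a few of them. The small eating probability $\eta$ prevents it from aiming these at the eaten positions. Finally, $\alpha_j$ is tuned so that the risk of quitting cancels the gain from a discovery, however many positives remain.

We start with the subroutines, which are DPR's Prune-and-Eat with a variable threshold. Given $A\subseteq[n]$ and $b>0$, call a concept *heavy* if it agrees with the feedback so far and contains more than $b$ open positions of $A$.

- **Prune$(A,b)$:** while a heavy concept exists, eat an open position of $A$ that lies in the most heavy concepts.
- **Clear$(A)$:** if $A\neq\emptyset$, run Prune$(A,\sqrt{|A|L})$ and then predict $0$ on the open positions of $A$.

**Lemma 4.4.** *On every run, Prune$(A,b)$ makes at most $1+|A|L/b$ mistakes, and Clear$(A)$ makes at most $1+2\sqrt{|A|L}$.*

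*Proof.* The family of heavy concepts only shrinks. By averaging, the eaten position lies in at least a $b/|A|$ fraction of them, and a mistake eliminates these. Suppose Prune makes $M\ge1$ mistakes. A heavy concept exists just before the last one, so $1\le e^Le^{-(M-1)b/|A|}$. This gives the first bound. When Prune stops, $h^*$ contains at most $b$ open positions of $A$, which gives the second. ∎

After step 1, every member of $\mathcal F$ has size at most $n^{2/3}$. The family $\mathcal F$ stays fixed from then on. Put $k=D+1$, and choose $m\ge2$ such that $\mathcal H$ has no $(k,m)$-constellation. Call a tuple in $[n]^k$ *covered* if one member of $\mathcal F$ contains all its entries.

**Lemma 4.5.** *The fraction $\rho$ of covered tuples satisfies $\rho^{m^k}\le km^{k+1}n^{-1/3}$.*

*Proof.* Draw $x_{i,a}$, for $i\in[k]$ and $a\in[m]$, independently and uniformly from $[n]$. For $u\in[m]^k$, write $x_u=(x_{1,u_1},\dots,x_{k,u_k})$.

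Let $p_i$ be the probability that $x_u$ is covered for all $u\in[m]^i\times\{1\}^{k-i}$, so that $p_0=\rho$. For $i\ge1$, condition on all variables whose first index is not $i$. The event defining $p_i$ becomes an intersection of $m$ independent events, one for each value of $u_i$. They have a common conditional probability, whose mean is $p_{i-1}$. Jensen's inequality gives $p_i\ge p_{i-1}^m$. Hence all the $x_u$ are covered with probability at least $\rho^{m^k}$.

For each covered tuple $x$, fix a set $F(x)\in\mathcal F$ that contains it. If $a\ne u_i$, then $x_{i,a}$ is independent of $x_u$, so
$$\Pr[x_u\text{ is covered and }x_{i,a}\in F(x_u)]\le n^{-1/3}.$$
There are at most $km^{k+1}$ such events.

If the lemma fails, then some outcome has all $x_u$ covered and avoids all these events. In this outcome every $x_{i,a}$ lies in $U$, and $x_{i,a}\in F(x_u)$ exactly when $a=u_i$. Since $m\ge2$, any two of the $km$ entries are separated by some $F(x_u)$, so they carry distinct instances. These instances form a $(k,m)$-constellation, a contradiction. ∎

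Put $\theta=(km^{k+1}n^{-1/3})^{1/(km^k)}$, so that $\rho\le\theta^k$. For $z\in[n]^i$ with $0\le i\le k$, let $\rho(z)$ be the fraction of $w\in[n]^{k-i}$ for which $(z,w)$ is covered. Call $z$ *light* if $\rho(z)\le\theta^{k-i}$. For $i\le D$, define
$$B(z)=\{x\in[n]:\rho(z,x)\ge\theta^{k-i-1}\}.$$

**Lemma 4.6.** *The calls to Clear make at most $(D+1)(1+2\sqrt{\theta nL})$ mistakes in total. If $D$ discoveries occur, then step 5 makes no mistake.*

*Proof.* The empty tuple is light by Lemma 4.5. A discovery $x$ is open when selected, so it lies outside the set $B(z)$ that was just cleared. Hence $(z,x)$ is light, and every tuple that the algorithm builds is light.

Since $\rho(z)$ is the average of $\rho(z,x)$ over $x$, Markov's inequality gives $|B(z)|\le\theta n$ for light $z$. Lemma 4.4 now gives the first claim.

Suppose $z$ consists of $D$ discoveries. They all lie in $F^*=h^*\cap U\in\mathcal F$. For every $x\in F^*$, the tuple $(z,x)$ is covered, so $x\in B(z)$. Once $B(z)$ is cleared, no position of $h^*$ is open. ∎

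**Lemma 4.7.** *Let $g=6Ln^{1/3}$. There is a set $R\subseteq U$ such that, for all $F,F'\in\mathcal F$,*
$$|F\cap R|\le g,\qquad\text{and}\qquad F\cap R=F'\cap R\ \Longrightarrow\ |F\triangle F'|\le g.$$

*Proof.* Put each position of $U$ in $R$ independently with probability $p=n^{-1/3}$. Markov's inequality applied to $2^{|F\cap R|}$ gives
$$\Pr[|F\cap R|>g]\le2^{-g}e^{p|F|}\le e^{-3Ln^{1/3}+n^{1/3}}\le e^{-2L}.$$
The set $R$ misses a given symmetric difference of size above $g$ with probability at most $e^{-pg}=e^{-6L}$. Since $|\mathcal F|\le e^L$, the total failure probability is at most $e^{-L}+e^{-4L}<1$. ∎

**Theorem 4.8.** *Commit-and-Eat makes at most $\kappa_D\sqrt n+O_{\mathcal H}(n^{1/2-\gamma})$ mistakes in expectation, where $\gamma=1/(7km^k)$.*

*Proof.* Steps 1 and 2 cost at most $1+Ln^{1/3}+g$ mistakes. By Lemma 4.6, the calls to Clear cost $O_{\mathcal H}(n^{1/2-\gamma})$. It remains to count the mistakes on positions selected in trials, and those made in step 5 after quitting. We charge the latter to the trial that quits.

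**The adversary's version space.** At the start of a trial, let $\mathcal W\subseteq\mathcal F$ consist of the sets that agree with all labels fixed so far on $U$, including those the learner has not seen. Then $h^*\cap U\in\mathcal W$. All members of $\mathcal W$ agree on $R$, so any two differ on at most $g$ positions.

The *majority label* of a position is $1$ if the position lies in at least half of the members of $\mathcal W$, and $0$ otherwise. Let $K$ be the number of open positions with majority label $1$. Call a trial a *surprise* if it selects an open position that then receives the label opposite to its majority label. We need three facts.

1. $K\le2n^{2/3}$, because members of $\mathcal W$ have size at most $n^{2/3}$.
2. Every $F\in\mathcal W$ contains at most $K+2g$ open positions. Indeed, each position of $F$ with majority label $0$ adds more than $1/2$ to the average of $|F\setminus F'|$ over $F'\in\mathcal W$, and this average is at most $g$.
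3. Every surprise at least halves $\mathcal W$, so there are at most $\log_2|\mathcal F|\le2L$ surprises.

**One trial.** Condition on everything that happened before a trial of stage $j$. Write
$$\alpha=\alpha_j,\qquad \beta=(1-\alpha)\eta=\alpha\kappa_j\sqrt n.$$
Let $\sigma$ be the probability that the trial is a surprise. Let $\pi$ be the probability that it selects an open position that receives label $1$. Then
$$|\pi-(1-\alpha)K/n|\le\sigma.$$
The eating coin is independent of the label, so a discovery has probability $\eta\pi$.

A false positive has probability at most $\beta$. A false negative on the selected position has probability at most $\pi$. By fact 2, quitting costs at most $K+2g$. Using fact 1 to bound $\pi$, we obtain
$$\mathbb E[\text{mistakes}]\le\beta+\alpha K+2g\alpha+2n^{-1/3}+\sigma.\tag{1}$$

Define a potential that equals $\kappa_j\sqrt n$ during stage $j$ and $0$ once the trials have ended. Quitting lowers it by $\kappa_j\sqrt n$. A discovery lowers it by $(\kappa_j-\kappa_{j-1})\sqrt n=\sqrt n/\kappa_j$. Since $\kappa_j\ge1$,
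$$\mathbb E[\text{drop}]=\alpha\kappa_j\sqrt n+\frac{\eta\pi\sqrt n}{\kappa_j}\ \ge\ \beta+\frac{\beta K}{\kappa_j\sqrt n}-\sigma\eta\sqrt n\ =\ \beta+\alpha K-\sigma n^{1/3}.\tag{2}$$
Subtracting (2) from (1) cancels both $\beta$ and $\alpha K$:
$$\mathbb E[\text{mistakes}-\text{drop}]\le2g\alpha+2n^{-1/3}+\sigma(1+n^{1/3}).\tag{3}$$

**All trials.** Each trial quits with probability at least $\alpha_D$. The expected number of trials is therefore at most $1/\alpha_D=1+\kappa_Dn^{2/3}$.

Now sum (3) over the trials. The drops add up to $\kappa_D\sqrt n$. The expected sum of the values $\alpha$ is the probability of ever quitting, which is at most $1$. The expected sum of the values $\sigma$ is at most $2L$, by fact 3. The expected cost of the trials is thus at most
$$\kappa_D\sqrt n+2g+2n^{-1/3}(1+\kappa_Dn^{2/3})+2L(1+n^{1/3})=\kappa_D\sqrt n+O_{\mathcal H}(n^{1/3}\log n).$$
Since $\gamma<1/6$, the theorem follows. ∎

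### 4.2 Lower Bounds

A constellation lets the adversary play $D$ independent block-singleton games.

**Theorem 4.9.** *If $1\le D=\mathrm{CD}(\mathcal H)<\infty$, then $M_{\mathrm{optimal}}(\mathcal H,n)\ge\sqrt{Dn/2}-2D$, even against an oblivious adversary.*

*Proof.* Let $\ell=\lfloor\sqrt{n/(2D)}\rfloor-1$. The claim is trivial if $\ell\le0$. Otherwise put $m=2\ell+1$ and take a $(D,m)$-constellation $A_1,\dots,A_D$. The pool has $\ell$ copies of each of its points, and $Dm\ell\le n$. Choose $a_i\in A_i$ independently and uniformly, and let the target have trace $\{a_1,\dots,a_D\}$.

Fix $i$, the learner's coins, and all $a_{i'}$ with $i'\ne i$. Consider the run in which every eaten copy of a point of $A_i$ returns $0$. Let $u_1,\dots,u_t$ be the distinct points of $A_i$ eaten in this run, in order.

If $a_i=u_s$, the real run agrees with this one until $u_s$ is eaten, so it has at least $s-1$ mistakes on $A_i$. If $a_i$ is none of these points, the two runs coincide and there are at least $t+\ell$ mistakes on $A_i$. The expected number of mistakes on $A_i$ is therefore at least
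$$\frac1m\left(\frac{t(t-1)}2+(m-t)(t+\ell)\right).$$
This expression is concave in $t$ and equals $\ell$ at both $t=0$ and $t=m$, so it is at least $\ell$. Summing over $i$ gives $D\ell\ge\sqrt{Dn/2}-2D$. ∎

### 4.3 Concluding the tetrachotomy

*Proof of Theorem 4.1.* The second item follows from Theorem 4.9 and from Theorem 4.8, applied to each pool size up to $n$.

Theorem 4.2 of DPR gives a linear rate when $\mathrm{VC}(\mathcal H)=\infty$. When $\mathfrak s_\emptyset(\mathcal H)<\infty$, it gives $O_{\mathcal H}(\log n)\cap\omega(1)$ if $\mathrm{SDdim}(\mathcal H)=\infty$, and a bounded rate otherwise. By Lemma 4.3, these are the other three items. ∎

**Remark 1.** DPR motivate their question with the class of singletons extended by a finite shattered set. Its VC dimension can be made arbitrarily large, but it has only $O_{\mathcal H}(|Z|)$ traces on a set $Z$. Hence $D=1$, and the class can be learned with $(1+o(1))\sqrt n$ mistakes. This example also shows that the error term must depend on more than $D$, since a shattered pool forces $n/2$ mistakes.

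## 5 Deterministic learners

An *$\varepsilon$-net* of a pool $S$ is a set of positions that meets every concept containing more than $\varepsilon|S|$ positions. Let $\nu_{\mathcal H}(\varepsilon)$ be the least $t$ such that every pool has an $\varepsilon$-net of size at most $t$. Define
$$\psi_{\mathcal H}(n)=\inf_{\varepsilon>0}\big(\nu_{\mathcal H}(\varepsilon)+\varepsilon n\big).$$

We use the following consequence of uniform convergence.

**Proposition 1 (Vershynin, 2018, Theorem 8.3.23).** *There is a universal constant $C$ with the following property. Let $1\le d=\mathrm{VC}(\mathcal H)<\infty$, let $S_0$ be a nonempty pool, and let $n\ge1$. Then there is a multiset $S$ of $n$ instances from $S_0$ such that the frequencies of each concept in $S$ and in $S_0$ differ by at most $C\sqrt{d/n}$.*

**Theorem 5.1.** *If $1\le\mathrm{CD}(\mathcal H)<\infty$, then $M_{\mathrm{det}}(\mathcal H,n)\in\Theta_{\mathcal H}(\psi_{\mathcal H}(n))$.*

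*Proof.* **Upper bound.** Fix $\varepsilon$ and modify Algorithm 1 as follows. Omit step 2. In each stage, take a smallest $\varepsilon$-net of the open positions and eat its members until one has label $1$. That position is the discovery. If there is none, quit.

The net costs at most $\nu_{\mathcal H}(\varepsilon)$ mistakes per stage. Quitting costs at most $\varepsilon n$, because $h^*$ misses the net. Lemma 4.6 applies unchanged, so
$$M_{\mathrm{det}}(\mathcal H,n)\le D\,\psi_{\mathcal H}(n)+O_{\mathcal H}(n^{1/2-\gamma}).$$
Comparing with Theorem 4.9 shows that $\psi_{\mathcal H}(n)\in\Omega_{\mathcal H}(\sqrt n)$, so the first term absorbs the second.

**Lower bound.** Let $M=M_{\mathrm{det}}(\mathcal H,n)$ and let $S$ be a pool of size $n$. Run an optimal deterministic learner on $S$, answering $0$ whenever it eats. Let $E$ consist of the first $M+1$ eaten positions, or of all of them if there are fewer.

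Suppose a concept $h$ misses $E$. Then $|E|\le M$, since otherwise the target $h$ would cause $M+1$ mistakes. The target $h$ therefore reproduces the entire run, and each of its positions is a mistake. Hence $E$ meets every concept that contains more than $M$ positions of $S$.

Now let $S_0$ be any nonempty pool, and take $S$ from Proposition 1. The instances of $E$ give an $\varepsilon$-net of $S_0$ with $\varepsilon=M/n+C\sqrt{d/n}$. Thus $\psi_{\mathcal H}(n)\le2M+1+C\sqrt{dn}$. By Theorem 4.9, the right side is $O_{\mathcal H}(M)$. ∎

**Corollary 5.2.** *The following classes have randomized rate $\Theta_{\mathcal H}(\sqrt n)$ and the deterministic rates shown.*

| Class | Known net size $\nu_{\mathcal H}(\varepsilon)$ | $M_{\mathrm{det}}(\mathcal H,n)$ |
|---|---|---|
| Halfspaces in $\mathbb R^2$ or $\mathbb R^3$ | $O(1/\varepsilon)$ | $\Theta(\sqrt n)$ |
| Axis-parallel rectangles in $\mathbb R^2$ | $\Theta(\frac1\varepsilon\log\log\frac1\varepsilon)$ | $\Theta(\sqrt{n\log\log n})$ |
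| Halfspaces in $\mathbb R^d$, $d\ge4$ | $\Theta_d(\frac1\varepsilon\log\frac1\varepsilon)$ | $\Theta_d(\sqrt{n\log n})$ |

*Proof.* Each class has finite VC dimension. Each also has infinite star number, witnessed by points on a circle for halfspaces and on a line for rectangles. So Theorems 4.1 and 5.1 apply.

The upper bounds in the middle column are due, in order, to Matoušek, Seidel and Welzl (1990), Aronov, Ezra and Sharir (2010), and Haussler and Welzl (1987). The lower bounds are Theorems 4 and 3 of Pach and Tardos (2013). The upper bounds extend to multisets, because copies can be moved slightly apart without losing any trace.

The first row follows by taking $\varepsilon=n^{-1/2}$ and using Theorem 4.9. For the other rows, let $\lambda$ be $\log\log$ or $\log$. Taking $\varepsilon=\sqrt{\lambda(n)/n}$ gives the upper bound on $\psi_{\mathcal H}$. For the lower bound, either $\varepsilon\ge n^{-1/3}$, so that $\varepsilon n\ge n^{2/3}$, or $\lambda(1/\varepsilon)\in\Omega(\lambda(n))$ and the AM–GM inequality applies. ∎

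## 6 Classes at the two ends

We now prove Theorem 4.2.

### 6.1 The lower constant

Let $\mathcal H_D^-$ consist of the subsets of $[D]\times\mathbb N$ with at most one point in each row $\{i\}\times\mathbb N$. The rows give $(D,m)$-constellations for every $m$, and no concept has $D+1$ points. Hence $\mathrm{CD}(\mathcal H_D^-)=D$.

**Theorem 6.1.** $M_{\mathrm{optimal}}(\mathcal H_D^-,n)\le\sqrt{Dn/2}+D$.

*Proof.* We label a row that has $N\ge1$ positions with at most $1+\sqrt{N/2}$ expected mistakes. Summing over the rows and applying Cauchy–Schwarz then proves the theorem.

First predict $0$ on one copy of each instance in the row. This costs at most one mistake and fixes all labels in the row. What remains is a finite zero-sum game against a fixed target. By the minimax theorem, it suffices to achieve $\sqrt{N/2}$ against each known prior.

Number the instances that still have open copies so that their probabilities of being positive satisfy $p_1\ge p_2\ge\cdots$. Let instance $i$ have $n_i$ open copies, and put $q_i=1-p_1-\dots-p_i$. Let $a=1/\sqrt{8N}$, and draw a threshold $\tau$ with $\Pr[\tau\ge y]=\min\{1,a/y\}$ for $y>0$.

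Eat one copy of each instance with $p_i>\tau$, in order. If a positive instance is found, eat its other copies and stop. Predict $0$ on all other positions in the row. The expected number of mistakes is
$$\sum_i\big(q_i\Pr[\tau<p_i]+n_ip_i\Pr[\tau\ge p_i]\big)\ \le\ \frac1{4a}\sum_ip_iq_i+aN\ \le\ \frac1{8a}+aN=\sqrt{N/2}.$$
Here we used $1-a/p\le p/(4a)$ for $p>0$, and $\sum_ip_iq_i\le\int_0^1u\,du=1/2$. ∎

### 6.2 The upper constant

The target will be a union of about $\sqrt{2D}$ parts, each occupying about $\sqrt n$ positions. Part $j$ looks like a random set until the learner has found $j$ of its points. Each additional $\sqrt n$ tastes then uncover only about one more part, so no stopping time is much better than any other.

Fix $D$, and let $J$ be the largest integer with $J(J+1)/2\le D$. Choose $m$ so large that
$$m^{D+1}>3^J(v+1)^D,\qquad\text{where } v=(D+1)m.$$
For a large integer $q$, let $r=\lceil\ln\ln q\rceil$ and let $X_q$ be a set of $rq$ points. Let $\mu$ be the law of a random set $Y\subseteq X_q$ that contains each point independently with probability $1/q$. In this subsection, $o(\cdot)$ refers to $q\to\infty$ with $D$ fixed.

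**Lemma 6.2.** *For all large $q$, there are distributions $\mu_1,\dots,\mu_J$ on subsets of $X_q$ with the following properties.*

1. *The support of $\mu_j$ has at most $3(v+1)^j$ traces on each set of $v$ points.*
2. *Let $A,Z\subseteq X_q$ be disjoint with $|A|<j$, and let $E=\{Y:A\subseteq Y,\ Y\cap Z=\emptyset\}$. Then $\mu_j(E)\ge(1-1/r)\mu(E)$.*
3. *With probability $1-o(1)$, independent draws $Y_j\sim\mu_j$ are pairwise disjoint and all satisfy $\big||Y_j|-r\big|\le r^{2/3}$.*

*Proof.* Let $\mu_j$ be the empirical distribution of $N_j=\lceil q^{j+1/4}\rceil$ samples from $\mu$, with all samples independent. We show that each property holds with probability $1-o(1)$.

For (1), a sample contains more than $j$ points of a given $v$-set with probability at most $2^vq^{-j-1}$. The probability that $2v$ samples do so for a common $v$-set is at most
$$(rq)^v\,(2^vN_jq^{-j-1})^{2v}=q^{-v/2+o(1)}.$$
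Outside this event, each $v$-set has at most $(v+1)^j+2v\le3(v+1)^j$ traces.

For (2), we have $\mu(E)\ge q^{-(j-1)}(1-1/q)^{rq}\ge q^{-(j-1)}4^{-r}$. By the Chernoff bound, the inequality fails for $E$ with probability at most $\exp(-q^{5/4}4^{-r}/(2r^2))=\exp(-q^{5/4-o(1)})$. There are at most $3^{rq}=\exp(q^{1+o(1)})$ pairs $(A,Z)$, so a union bound applies.

For (3), average over the samples. The $Y_j$ are then independent with law $\mu$. By Chebyshev's inequality and a union bound, the stated event fails with probability at most $\delta=Jr^{-1/3}+J^2r/q=o(1)$. By Markov's inequality, its failure probability given the samples exceeds $\sqrt\delta$ with probability at most $\sqrt\delta$. ∎

The instance space of $\mathcal H_D^+$ is the disjoint union of $[D]\times\mathbb N$ and the sets $X_q$ for all large $q$. Its concepts are those of $\mathcal H_D^-$ together with, for each $q$, all unions $Y_1\cup\dots\cup Y_J\subseteq X_q$ with $Y_j$ in the support of $\mu_j$.

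**Theorem 6.3.** *We have $\mathrm{CD}(\mathcal H_D^+)=D$ and*
$$\liminf_{n\to\infty}M_{\mathrm{optimal}}(\mathcal H_D^+,n)/\sqrt n\ \ge\ J-2J^{2/3}.$$
*For $D=1$, the limit inferior is at least $1$.*

*Proof.* **The dimension.** It is at least $D$ because of $\mathcal H_D^-$. Suppose there is a $(D+1,m)$-constellation. Any two points from different sets $A_i$ lie in a common concept, so the constellation lies in one component of the instance space. That component is not $[D]\times\mathbb N$, where concepts have at most $D$ points. It is not an $X_q$ either, since property 1 allows at most $3^J(v+1)^D<m^{D+1}$ nonempty traces on $v$ points. This is a contradiction.

**The adversary.** Let $q=\lfloor\sqrt n\rfloor$. The pool has $\ell=\lfloor q/r\rfloor$ copies of each point of $X_q$. The target is $Y_1\cup\dots\cup Y_J$, with independent parts $Y_j\sim\mu_j$. Fix the learner's coins. A point is *probed* when one of its copies is first eaten. Let $T$ be the total number of probes.

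**General $D$.** Put $\Delta=J^{2/3}$. Call part $j$ *early* if $j>\Delta$ and at least $j$ points of $Y_j$ occur among the first $t_j=\lfloor(j-\Delta)q\rfloor$ probes.

Condition on the other parts. The probes then form a decision tree that queries membership in $Y_j$. Truncate or extend it so that it always makes exactly $t_j$ distinct queries, which is possible once $r\ge J$. Under $\mu$, the number of positive answers is binomial, with mean at most $j-\Delta$ and variance at most $J$. The event that this number is below $j$ is a disjoint union of events of the form in property 2. By Chebyshev's inequality, part $j$ is therefore early with probability at most $J/\Delta^2+1/r$. The number $Q$ of early parts satisfies $\mathbb EQ\le J^{2/3}+o(1)$.

Call part $j$ *missed* if fewer than $j$ of its points are ever probed. A part that is neither missed nor early has $j\le T/q+\Delta$. So the number $G$ of missed parts satisfies
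$$G\ge J-T/q-\Delta-Q.$$

On the event in property 3, there are at least $T-2Jr$ false positives. Each missed part also causes at least $\ell(r-r^{2/3}-J)=q-o(q)$ false negatives, and the parts are disjoint. The total number of mistakes is at least
$$T+qG-o(q)\ \ge\ (J-\Delta-Q)q-o(q).$$
The right side is at most $Jq$, and the event has probability $1-o(1)$. The expected number of mistakes is thus at least $(J-2J^{2/3}-o(1))q$.

**The case $D=1$.** Here $J=1$. Let $u_1,\dots,u_t$ be the probes made when every answer is $0$, and let $E_i$ be the event that $Y_1$ misses $u_1,\dots,u_i$. The learner makes at least $\sum_{i=1}^t\mathbf 1[E_i]+\mathbf 1[E_t]\,\ell|Y_1|$ mistakes. Put $s=1-1/q$. By properties 2 and 3, the expectation is at least
$$\Big(1-\frac1r\Big)\Big(\sum_{i=1}^ts^i+qs^t\Big)-o(q)=\Big(1-\frac1r\Big)(q-1+s^t)-o(q)=q-o(q).$$

In both cases the error terms do not depend on the learner, so the bounds survive averaging over its coins. ∎

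*Proof of Theorem 4.2.* Combine Theorems 6.1 and 6.3, noting that $\sqrt{2D}-2<J\le\sqrt{2D}$. For $D=1$, Theorem 4.8 supplies the matching upper bound, since $\kappa_1=1$. ∎

## 7 AI Disclosure

An AI model produced the arguments and the text of this paper.

## 8 Conclusion and Future Work

In the square-root case of the tetrachotomy, the constellation dimension determines the randomized mistake bound asymptotically within a factor smaller than $2$. The size of $\varepsilon$-nets determines the deterministic rate. We have left the two cases with finite star number as DPR state them.

Some finer questions remain. For each fixed $D\ge2$, we do not know the best possible upper constant. We do not know whether $M_{\mathrm{optimal}}(\mathcal H,n)/\sqrt n$ always converges. We also do not know whether Theorem 5.1 holds for large $n$ with constants independent of the class.
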